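\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Generic Mean-Field Limit of Nonconvex Stackelberg Games\\ with Cooperating Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a deterministic Stackelberg game with one leader and $N$ interacting, cooperating followers, with smooth coefficients of controlled growth and quadratic control costs. Neither convexity nor uniqueness of the followers' response is assumed. We prove that the optimistic and the pessimistic value of the finite game, both defined by exact best responses, converge to a common mean-field value. The only possible exceptions, among initial times and positive continuously differentiable initial densities on a cube, lie on countably many Lipschitz hypersurfaces. For Gaussian initial data within fixed bounds and independently sampled followers, an error of given size has probability $O(N^{-1/2})$ in every dimension. Examples show that the codimension and the exponent are optimal. They also show that the optimal mean-field control itself can fail in the finite game on an open set of data.
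\end{abstract}

\section{Introduction}

In a Stackelberg game a leader commits to a decision and the followers react optimally~\cite{St}. Tariff design and road tolling are typical applications. In both, the followers are so numerous that one would like to replace them by a density.

Herty, Steffensen and Th\"unen~\cite{HST} proposed such a model, in which the followers are interacting agents who minimize a common cost. They compared the optimality systems obtained by letting $N\to\infty$ before, between or after the two optimizations. Their formal computation shows that these systems agree if the followers' costate has zero conditional variance, and they ask for a rigorous treatment. Behind this comparison lies the question whether the mean-field game is the limit of the finite games at all. Optimality systems cannot decide it, because the followers' problem is not convex.

For problems with a single level, $\Gamma$-convergence gives a positive answer~\cite{FLOS}. For two levels it only shows that limits of best responses are best responses. The response on which the leader counts need not be such a limit. This instability is well known in bilevel programming~\cite{LM}, and it occurs in Stackelberg mean field games~\cite{GHZ}. One might hope to use results such as~\cite{CS,CJMS}, by which mean-field control problems with diffusion have a unique stable optimum for an open dense set of data. However, the leader chooses the followers' problem and, as Mirrlees observed~\cite{Mi}, often chooses one with a tie.

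In this paper we show that the limit is nevertheless correct for generic initial data. The interaction kernel, the costs and the terminal time are fixed. They are subject only to the smoothness and growth conditions (A1)--(A3) below. The data are the initial time and a positive continuously differentiable initial density on a cube. Outside countably many Lipschitz hypersurfaces of data, the value of the finite game converges to the mean-field value, however the followers break ties and however their positions approximate the density (Theorem~\ref{Th:Main}). If the data are Gaussian within fixed bounds and the followers are sampled independently, an error larger than $\eps$ has probability at most $C_\eps N^{-1/2}$. If the leader's control ranges in a convex set and enters the followers' cost affinely and the leader's cost convexly, then the equilibria converge along subsequences as well (Corollary~\ref{Cor:Eq}). Our results concern values and equilibria. We do not treat the leader's multipliers.

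The proof rests on the following observation. Let the population move for a short time along the best response that the leader prefers, and restart the game. Then all nearly optimal responses are close to the preferred one. A uniform version of the zero-variance condition of~\cite{HST} shows that finitely many directions in the space of densities approximate all such motions. Hence the best case at any datum bounds the worst case on a cone of nearby data, and this confines the gaps between the two cases to hypersurfaces.

Most earlier limit theorems for Stackelberg games concern approximate responses. Approximate equilibria are built from the limit game in~\cite{MB} for linear--quadratic models, and with rates under a solvability hypothesis in~\cite{BHWY}. Djete~\cite{Dj} proves convergence for a general principal--agent problem in which the agents play approximate Nash equilibria. Exact equilibria are shown to converge in~\cite{HK} for a particular reinsurance model. The followers compete in these works, so they are not special cases of ours. Generic agreement of optimistic and pessimistic values is known for bimatrix games~\cite{SZ}, and generic stability or well-posedness of static two-level problems is studied in~\cite{BJ,GKR}. There the payoffs are perturbed, whereas we keep the model fixed. We know of no earlier general limit theorem for exact responses of nonconvex interacting followers.

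Section~\ref{Sec:2} contains four lemmas on the followers' problem. The main theorem is stated and proved in Section~\ref{Sec:3}. Section~\ref{Sec:4} shows by examples that it is sharp.

\section{Single Level Problems}\label{Sec:2}

In this section the leader's control is a parameter. We introduce the finite and the mean-field problem of the followers, state the estimates we need, and then prove them.

\subsection{The Followers' Problem}

Fix $T>0$, $\gamma>0$ and a closed cube $Q\subset\R^d$. Given an initial time $\tau\in(0,T)$, initial states $\vec x\in Q^N$ and $v\in L^2(\tau,T;\R^{n_L})$, the followers solve:
\begin{align}\label{Eq:Foll}
\begin{split}
\min_{\vec w}&~\frac1N\sum_{i=1}^N\int_\tau^T\Big[f(\xi_i,v)+\frac\gamma2|w_i|^2\Big]\dd t\\
\text{s.t.}&~\dot\xi_i=\frac1N\sum_{j=1}^NG(\xi_i,\xi_j)+w_i,\quad \xi_i(\tau)=x_i,\quad i=1,\dots,N.
\end{split}
\end{align}
The leader's cost will depend on the moment $m(\vec\xi\,)=\frac1N\sum_i\tilde m(\xi_i)$, where $\tilde m$ is vector valued. The model of~\cite{HST} is the case $G(\xi,\hat\xi)=P(\xi,\hat\xi)(\hat\xi-\xi)$ and $f(\xi,v)=J^F(\tilde m(\xi);v)$. We assume:
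\begin{itemize}
\item[(A1)] $G$ and $\tilde m$ are smooth, and each of their derivatives of order at least one is bounded.
\item[(A2)] $f$ and all its $\xi$-derivatives are continuous, and $|\D^k_\xi f(\xi,v)|\le C_k(1+|v|)$ for $k\ge1$.
\end{itemize}
For instance, $P$ may be constant or a smooth compactly supported function of $\xi-\hat\xi$. Subtracting $f(0,v)$ does not change the followers' behavior, so we normalize $f(0,v)=0$.

We write the mean-field problem in Lagrangian form. A \emph{response} from $(\tau,g)$ consists of a random variable $X_0$ with law $g$ and a control process $w$, both square integrable, on some probability space. Its state, cost and moment are:
\begin{align*}
&\dot X=B(X)+w,\qquad X(\tau)=X_0,\qquad B(X)=\hat\E\,G(X,\hat X),\\
&F_\tau(v,X)=\E\int_\tau^T\Big[f(X,v)+\frac\gamma2|w|^2\Big]\dd t,\qquad m_X=\E\,\tilde m(X).
\end{align*}
Hats denote independent copies and the expectation over them. A response is \emph{$\delta$-optimal} if its cost exceeds the infimum over all responses from $(\tau,g)$ by at most $\delta$. For $\delta=0$ it is a \emph{best response}. Only the joint law of $(X_0,w)$ matters. By the gluing lemma, two responses can therefore be realized on one space with any prescribed coupling of their initial states.

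The laws of $X(t)$ solve the continuity equation of~\cite{HST} with the control $\E[w(t)\,|\,X(t)]$, which costs no more than $w$. Conversely, every solution of that equation with finite cost comes from a response of equal cost by the superposition principle~\cite[Theorem~8.2.1]{AGS}. Both formulations thus give the same game, see also~\cite{CLOS}.

The costate of a response is the solution of:
\begin{equation}\label{Eq:Costate}
-\dot\psi=\hat\E\big[\D_1G(X,\hat X)^\top\psi+\D_2G(\hat X,X)^\top\hat\psi\big]+\nabla_\xi f(X,v),\qquad\psi(T)=0.
\end{equation}

\paragraph{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product in $L^2$ of the probability space, and $\|\cdot\|_2$ for the $L^2$ norm that also integrates over time. The Wasserstein distances are $W_1,W_2$, and $\mu_N=\frac1N\sum_i\delta_{x_i}$. Throughout this section $\|v\|_2\le R$ for a fixed $R$. Constants $C$ depend only on the model, on $T$, $Q$ and $R$.

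\subsection{Estimates for Nearly Optimal Responses}

\begin{lemma}[Expansion of the Cost]\label{Lem:1}
Let $X,X'$ be responses on $[\tau,T]$ on the same space, with controls $w,w'$, and let $\psi$ be the costate of $X$.
\begin{itemize}
\item[(a)] Almost surely $|\psi|\le C$ and $|\dot\psi|\le C(1+|v|)$.
\item[(b)] With a constant $\Lambda>0$ of the same kind as $C$:
\begin{equation}\label{Eq:Exp}
\begin{split}
F_\tau(v,X')\le F_\tau(v,X)&+\langle\psi(\tau),X_0'-X_0\rangle+\int_\tau^T\langle\gamma w+\psi,w'-w\rangle\dd t\\
&+\frac\Lambda2\big(\|X_0'-X_0\|^2+\|w'-w\|_2^2\big).
\end{split}
\end{equation}
\item[(c)] If $X$ is $\delta$-optimal, then $\|\gamma w+\psi\|_2\le C\sqrt\delta$, and for $\tau\le t'\le\tau+s\le T$:
\begin{equation}\label{Eq:Short}
\int_\tau^{\tau+s}\|\gamma w(t)+\psi(t')\|\dd t\le C\big(s^{3/2}+\sqrt{s\delta}\big).
\end{equation}
\item[(d)] If the initial law is supported in $Q$, then best responses exist, and their paths satisfy $\sup_t|\dot X|^2+\int_\tau^T|\ddot X|^2\dd t\le C$ almost surely.
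\end{itemize}
\end{lemma}

It is classical that an optimal trajectory is the only optimal continuation from each of its interior points, see~\cite{CaSi} and, for mean-field problems with diffusion,~\cite{BC}. We need a stable form of this fact.

\begin{lemma}[Selection by Delay]\label{Lem:2}
Let $0<\kappa\le1$, $0<s\le\kappa^2$, $\delta\le\kappa^2s$ and $\sigma=\tau+s<T$. Let $X$ be a $\delta$-optimal response on $[\tau,T]$ and $Y$ a $\delta$-optimal response on $[\sigma,T]$, for the same $v$ and on the same space. If $\|X(\sigma)-Y(\sigma)\|\le\kappa s$, then:
$$\sup_{\sigma\le t\le T}\|X(t)-Y(t)\|\le C\sqrt\kappa.$$
\end{lemma}

Problem~\eqref{Eq:Foll} corresponds to the fixed probability space $\{1,\dots,N\}$ with uniform measure. Lemmas~\ref{Lem:1} and~\ref{Lem:2} hold for it with the same proofs and constants.

The next lemma is the zero-variance condition of~\cite{HST} at the initial time, made uniform over nearly optimal responses. Let $\mathcal G_M$ be the set of probability densities $g\in C^1(Q)$ with $g\ge1/M$ and $\|g\|_{C^1}\le M$.

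\begin{lemma}[Uniform Zero Variance]\label{Lem:3}
For all $M,\eta>0$ there are $\delta_0>0$ and finitely many $j_1,\dots,j_n\in C_c^\infty(\operatorname{int}Q;\R^d)$ with the following property. For all $\tau$, $v$ and $g\in\mathcal G_M$, every $\delta_0$-optimal response from $(\tau,g)$ satisfies, for some $i$:
\begin{equation}\label{Eq:ZeroVar}
\Big\|B(X_0)-\frac1\gamma\psi(\tau)-\frac{j_i(X_0)}{g(X_0)}\Big\|\le\eta.
\end{equation}
\end{lemma}

The last lemma compares the finite problem with the mean-field problem.

\begin{lemma}[Finitely Many Followers]\label{Lem:4}
For every $\tau$, every probability density $g$ on $Q$ and every $\vec x\in Q^N$ there is a number $\Delta\le C(W_1(\mu_N,g)+N^{-1/2})$ such that the following holds for all $\|v\|_2\le R$.
\begin{itemize}
\item[(a)] The minimal costs of~\eqref{Eq:Foll} and of the mean-field problem differ by at most $\Delta$.
\item[(b)] For every solution $\vec\xi$ of~\eqref{Eq:Foll} there is a $\Delta$-optimal response $X$ from $(\tau,g)$ with $\|m_X-m(\vec\xi\,)\|_2\le\Delta$.
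\end{itemize}
If the $x_i$ are independent with density $g$, then $\E\Delta^2\le C/N$.
\end{lemma}

\subsection{Proof of Lemmas~\ref{Lem:1}--\ref{Lem:3}}

\paragraph{Expansion of the Cost.}
Equation~\eqref{Eq:Costate} is linear with bounded coefficients, so (a) follows from Gronwall's inequality in $L^\infty$.

For (b) put $Z=X'-X$. Then $\sup_t\|Z\|\le C(\|X_0'-X_0\|+\|w'-w\|_2)$. By Taylor's formula:
$$\dot Z=\hat\E\big[\D_1G(X,\hat X)Z+\D_2G(X,\hat X)\hat Z\big]+w'-w+r,\qquad\E|r|\le C\|Z\|^2.$$
Since $\psi$ is bounded, integrating $\frac{\mathrm d}{\mathrm dt}\langle\psi,Z\rangle$ gives:
$$\int_\tau^T\langle\nabla_\xi f(X,v),Z\rangle\dd t=\langle\psi(\tau),Z(\tau)\rangle+\int_\tau^T\langle\psi,w'-w\rangle\dd t+O\big(\sup_t\|Z\|^2\big).$$
Expanding $f$ and the control cost to second order yields~\eqref{Eq:Exp}.

For (c) take $X_0'=X_0$ and $w'=w-(\gamma w+\psi)/\Lambda$ in~\eqref{Eq:Exp}. Estimate~\eqref{Eq:Short} then follows from the Cauchy--Schwarz inequality and from $|\psi(t)-\psi(t')|\le C\sqrt s$.

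For (d) note that $F_\tau\ge\frac\gamma2\|w\|_2^2-C(1+\|w\|_2)$, so the infimum is finite. Along a minimizing sequence we may replace $w$ by $-\psi/\gamma$, by (b) and (c). By (a), these controls take values in a compact subset of $L^2(\tau,T;\R^d)$. A subsequence of the pairs $(X_0,w)$ therefore converges in law, and in mean square on a suitable space. The limit is optimal by~\eqref{Eq:Exp}. A best response has $w=-\psi/\gamma$, so $X$ and $\dot X$ are bounded. Differentiating the state equation gives $|\ddot X|\le C(1+|v|)$.\qed

\paragraph{Selection by Delay.}
Let $\psi$ and $\varphi$ be the costates of $X$ and $Y$, and put $a=(\psi(\sigma)-\varphi(\sigma))/\gamma$. This random variable is bounded by $C$. Let $X'$ start from $X_0$, use the control $w+a$ on $[\tau,\sigma]$, and use the control of $Y$ afterwards. On $[\tau,\sigma]$ we have $\|X'-X\|\le Cs$. Hence $\|X'(\sigma)-X(\sigma)-sa\|\le Cs^2$, and so:
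$$\|X'(\sigma)-Y(\sigma)-sa\|\le C\kappa s.$$
By~\eqref{Eq:Short} and $\int_\tau^\sigma(1+|v|)\dd t\le C\kappa$, the cost of $X'$ on $[\tau,\sigma]$ exceeds that of $X$ by at most:
$$-s\langle\psi(\sigma),a\rangle+\frac\gamma2s\|a\|^2+C\kappa s.$$
On $[\sigma,T]$ we apply~\eqref{Eq:Exp} twice:
$$F_\sigma(v,X')\le F_\sigma(v,Y)+s\langle\varphi(\sigma),a\rangle+C\kappa s,\qquad F_\sigma(v,Y)\le F_\sigma(v,X)+C\kappa s+\delta.$$
For the second inequality, $Y$ is compared with the response that starts from $Y(\sigma)$ and uses $w$. We add the three estimates and use that $X$ is $\delta$-optimal:
$$-\delta\le F_\tau(v,X')-F_\tau(v,X)\le-\frac\gamma2s\|a\|^2+C\kappa s+\delta.$$
Thus $\|\psi(\sigma)-\varphi(\sigma)\|\le C\sqrt\kappa$.

By Lemma~\ref{Lem:1}(c), both $(X,\psi)$ and $(Y,\varphi)$ solve the system formed by $\dot X=B(X)-\psi/\gamma$ and~\eqref{Eq:Costate}, up to an error of $L^2$ norm $C\sqrt\delta$. For bounded costates the right-hand side of this system is Lipschitz in $\|\cdot\|$ with the integrable constant $C(1+|v(t)|)$. Gronwall's inequality, applied forward from $\sigma$, gives the claim.\qed

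\paragraph{Uniform Zero Variance.}
We use that the optimal cost depends only on the law of $X_0$, as in the theory of Wasserstein gradients~\cite{GT}. Let $X$ be $\delta$-optimal and put $S=\Lambda X_0-\psi(\tau)$. Let $X_0'$ have law $g$ and be coupled with $S$ in any way. Then $\frac12\|X_0'-X_0\|^2=\langle X_0,X_0-X_0'\rangle$, so~\eqref{Eq:Exp} with $w'=w$ gives $\langle S,X_0'-X_0\rangle\le\delta$. Hence:
\begin{equation}\label{Eq:Plan}
\|X_0-S\|^2\le W_2(g,\operatorname{Law}S)^2+2\delta.
\end{equation}
Choose $j_1,j_2,\ldots\in C_c^\infty(\operatorname{int}Q;\R^d)$ dense in $L^2(Q;\R^d)$. If the lemma fails, then for each $n$ some $1/n$-optimal response, with data $\tau_n,v_n$ and $g_n\in\mathcal G_M$, violates~\eqref{Eq:ZeroVar} for all $i\le n$. Along a subsequence $g_n\to g$ uniformly, and the uniformly bounded pairs $(X_0^n,\psi^n(\tau_n))$ converge in law to some $(X_0,\psi_0)$. By~\eqref{Eq:Plan}, the pair $(X_0,\Lambda X_0-\psi_0)$ is an optimal coupling for the quadratic cost.

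By Brenier's theorem, an optimal coupling with absolutely continuous first marginal is concentrated on a graph~\cite[Theorem~2.12]{Vi}. Thus $B(X_0)-\psi_0/\gamma=b(X_0)$ for a bounded Borel function $b$. Pick $i$ with $\int|b-j_i/g|^2g\dd x<\eta^2$. Since $j_i/g_n\to j_i/g$ uniformly and the limit is continuous, \eqref{Eq:ZeroVar} holds for this $i$ and all large $n$ in the subsequence. This is a contradiction.\qed

\subsection{Proof of Lemma~\ref{Lem:4}}\label{Sec:2.4}

We combine the support function method for sums of random sets~\cite{AV} with randomized rounding as in~\cite{BLOPW}.

\paragraph{Features.}
Let $\Gamma$ be the set of paths $\omega\in H^2(\tau,T;\R^d)$ with $\omega(\tau)=0$ that satisfy the bound of Lemma~\ref{Lem:1}(d). It is compact in $C^1$. A probability measure $\lambda$ on $Q\times\Gamma$ defines the response $X=x+\omega$ with control $\dot\omega-B(X)$. If $\lambda$ is the empirical measure of $N$ points $(x_i,\omega_i)$, this is an admissible trajectory of~\eqref{Eq:Foll} with the same cost. All best responses, finite or mean-field, have this form.

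The paths stay in a cube $[-\ell,\ell]^d$ with $\ell$ independent of $\tau$. Put $r=2d+1$ and define:
$$\phi(x,\omega)=\Big(\int_\tau^T|\dot\omega|^2\dd t,\ \big((1+|k|)^{-r}e^{\mathrm ik\cdot(x+\omega)/\ell}(1,\dot\omega)\big)_{k\in\mathbb Z^d}\Big),\qquad\Phi(\lambda)=\int\phi\dd\lambda.$$
The map $\phi$ takes values in the real Hilbert space $\mathcal H=\R\oplus\bigoplus_kL^2(\tau,T;\mathbb C^{1+d})$. It is bounded, continuous, and Lipschitz in $x$. We claim that the responses $X,X'$ defined by $\lambda,\lambda'$ satisfy:
\begin{equation}\label{Eq:Feat}
|F_\tau(v,X)-F_\tau(v,X')|+\|m_X-m_{X'}\|_2\le C|\Phi(\lambda)-\Phi(\lambda')|.
\end{equation}
Indeed, cut off a smooth function $u$ outside $[-2\ell,2\ell]^d$ and expand it in a Fourier series. This gives:
$$\big|\E[u(X)(1,\dot X)]-\E[u(X')(1,\dot X')]\big|(t)\le C\|u\|_{C^r([-2\ell,2\ell]^d)}\,D(t),$$
where $D$ does not depend on $u$ and $\|D\|_2\le|\Phi(\lambda)-\Phi(\lambda')|$. With $u=G(x,\cdot)$ we see that the drifts $b_t(x)=\E G(x,X(t))$ and $b_t'(x)=\E G(x,X'(t))$ differ by at most $CD(t)$ on the cube. Now write $|w|^2=|\dot X|^2-2\dot X\cdot b_t(X)+|b_t(X)|^2$. Taking for $u$ the components of $b_t$, $|b_t|^2$, $f(\cdot,v(t))$ and $\tilde m$ proves~\eqref{Eq:Feat}.

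\paragraph{Comparison.}
Let $\mathcal K(\mu)$ be the set of all $\Phi(\lambda)$ such that $\lambda$ has first marginal $\mu$. It is compact and convex. By measurable selection, its support function is $y\mapsto\int u_y\dd\mu$ with $u_y(x)=\max_{\omega\in\Gamma}y\cdot\phi(x,\omega)$. The Hausdorff distance of $\mathcal K(\mu_N)$ and $\mathcal K(g)$ is therefore:
$$D_N=\sup_{|y|\le1}\Big|\int u_y\dd\mu_N-\int u_y\,g\dd x\Big|\le CW_1(\mu_N,g).$$
If $\lambda$ has first marginal $\mu_N$, draw $\omega_i$ independently from the conditional laws $\lambda(\cdot\,|\,x_i)$. The mean square distance of $\frac1N\sum_i\phi(x_i,\omega_i)$ from $\Phi(\lambda)$ is at most $C/N$, so some draw is within $CN^{-1/2}$ of $\Phi(\lambda)$.

Put $\Delta=C(D_N+N^{-1/2})$ with $C$ large. By~\eqref{Eq:Feat}, a mean-field best response yields a trajectory of~\eqref{Eq:Foll} whose cost differs by at most $\Delta/2$. Likewise, a solution of~\eqref{Eq:Foll} yields a response from $(\tau,g)$ whose cost and moment differ by at most $\Delta/2$. This proves (a) and (b).

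\paragraph{Independent Samples.}
Expand the components of $\phi$ in the cosine basis of $L^2(\tau,T)$. This gives real coordinates $\phi_\alpha$. Put $c_\alpha=(1+n)^{-1}(1+|k|)^{-d}$ if $\alpha$ has spatial frequency $k$ and temporal frequency $n$, and $c_\alpha=1$ for the first coordinate. Then $\sum c_\alpha^2\le C$. The $H^1$ norm of $e^{\mathrm ik\cdot(x+\omega)/\ell}(1,\dot\omega)$ is at most $C(1+|k|)$. Hence $\sum(\phi_\alpha/c_\alpha)^2\le C\sum_k(1+|k|)^{-2d}\le C$, and so:
$$|u_y(x)-u_{y'}(x)|^2\le C\sum_\alpha c_\alpha^2(y_\alpha-y'_\alpha)^2.$$
Let $\zeta_i,\zeta_\alpha$ be independent standard normal variables. We use Gaussian symmetrization and then the Sudakov--Fernique inequality, by which a centered Gaussian process with smaller mean square increments has a smaller expected supremum~\cite{Ve}:
$$\E D_N\le\frac CN\,\E\sup_{|y|\le1}\sum_i\zeta_iu_y(x_i)\le\frac C{\sqrt N}\,\E\sup_{|y|\le1}\sum_\alpha\zeta_\alpha c_\alpha y_\alpha\le\frac C{\sqrt N}.$$
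Here $u_0=0$ allows us to drop the absolute value. Changing one $x_i$ changes $D_N$ by at most $C/N$. The Efron--Stein inequality then gives $\operatorname{Var}D_N\le C/N$, and so $\E\Delta^2\le C/N$.\qed

\section{Stackelberg Game}\label{Sec:3}

The leader chooses $v\in L^2(\tau,T;A)$, where $A\subset\R^{n_L}$ is closed and contains $0$. With $\beta>0$, the leader's cost is:
$$L_\tau(v,\vec\xi\,)=\int_\tau^T\Big[J^L(v,m(\vec\xi\,))+\frac\beta2|v|^2\Big]\dd t.$$
In the mean-field game $m_X$ replaces $m(\vec\xi\,)$. We assume:
\begin{itemize}
\item[(A3)] $J^L$ is continuous and nonnegative, $J^L(v,0)\le C(1+|v|^2)$, and
$$|J^L(v,m)-J^L(v,m')|\le C(1+|v|+|m|+|m'|)\,|m-m'|.$$
\end{itemize}
The functions $f$ and $J^L$ may also depend continuously on $t$, with uniform bounds, and no proof changes. Without such dependence, varying $\tau$ is the same as varying the horizon.

Best responses need not be unique, so each game has an optimistic and a pessimistic value:
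\begin{align*}
V_N^-(\tau,\vec x)&=\inf_v\inf_{\vec\xi}L_\tau(v,\vec\xi\,),& V_N^+(\tau,\vec x)&=\inf_v\sup_{\vec\xi}L_\tau(v,\vec\xi\,),\\
V^-(\tau,g)&=\inf_v\inf_XL_\tau(v,X),& V^+(\tau,g)&=\inf_v\sup_XL_\tau(v,X).
\end{align*}
Here $\vec\xi$ runs over the solutions of~\eqref{Eq:Foll} and $X$ over the best responses to $v$. A pair $(v,X)$ attaining $V^-$ is a \emph{mean-field equilibrium}.

Fix an integer $\nu\ge1$. The set of data is:
$$\mathcal D=\Big\{z=(\tau,g):\ 0<\tau<T,\ g\in C^\nu(Q),\ g>0,\ \int g\dd x=1\Big\},\qquad\mathcal D_M=\{z\in\mathcal D:g\in\mathcal G_M\}.$$
After subtracting the uniform density, $\mathcal D$ is an open subset of the separable Banach space $\mathcal Z=\R\times\{q\in C^\nu(Q):\int q\dd x=0\}$. A \emph{Lipschitz hypersurface} is a set $\{y+\Theta(y)h:y\in\mathcal Y\}$, where $\mathcal Y$ is a closed hyperplane through $0$, $h\notin\mathcal Y$, and $\Theta:\mathcal Y\to\R$ is Lipschitz.

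We call a Borel probability measure $\pi$ on $\mathcal Z$ \emph{admissible} if for a dense set of $h\in\mathcal Z$ there is $C_h$ with $|\pi(E+sh)-\pi(E)|\le C_h|s|$ for all $s\in\R$ and all Borel sets $E$. Every Gaussian measure with full support is admissible. Indeed, its Cameron--Martin space is dense, and for $h$ in that space $\pi(\cdot+sh)$ has $\pi$-density $\exp(-s\hat h-\frac{s^2}2\operatorname{Var}\hat h)$ with a centered normal variable $\hat h$, see~\cite{Bo}.

Finally, $\Prob_g$ is the law of $N$ independent samples from $g$. Probabilities and integrals are understood as outer ones where measurability is not evident.

\begin{theorem}\label{Th:Main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] There is a set $\Sigma\subset\mathcal D$, contained in countably many Lipschitz hypersurfaces, with the following property. If $(\tau,g)\in\mathcal D\setminus\Sigma$ and the empirical measures of $\vec x^N\in Q^N$ converge weakly to $g$, then:
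\begin{equation}\label{Eq:Limit}
\lim_{N\to\infty}V_N^-(\tau,\vec x^N)=\lim_{N\to\infty}V_N^+(\tau,\vec x^N)=V^-(\tau,g)=V^+(\tau,g).
\end{equation}
Moreover, for each $\eps>0$ there is a control, depending only on $(\tau,g,\eps)$, that costs the leader at most $V^-(\tau,g)+\eps$ against every solution of~\eqref{Eq:Foll} for all large $N$.
\item[(ii)] For every admissible $\pi$ and all $M,\eps>0$ there is a constant $C_{\pi,M,\eps}$ such that for all $N$:
\begin{equation}\label{Eq:Rate}
\int_{\mathcal D_M}\Prob_g\Big(\max_\pm\big|V_N^\pm(\tau,\vec x)-V^-(\tau,g)\big|>\eps\Big)\dd\pi(\tau,g)\le\frac{C_{\pi,M,\eps}}{\sqrt N}.
\end{equation}
\end{itemize}
\end{theorem}

We add some interpretation before the proof. The set $\Sigma$ is meager, and Step~5 below shows that it is null for every admissible measure. The theorem does not say that the followers' response at an equilibrium is generically unique, and Section~\ref{Sec:4} shows that this is false. It says that the leader can generically resolve all relevant ties at arbitrarily small cost, without knowing the individual positions.

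\begin{corollary}[Convergence of Equilibria]\label{Cor:Eq}
Assume in addition that $A$ is convex, $f$ is affine in $v$ and $J^L$ is convex in $v$. Then a mean-field equilibrium exists for every datum. Let $(\tau,g)$ and $\vec x^N$ be as in Theorem~\ref{Th:Main}(i), and let $\vec\xi^N$ solve~\eqref{Eq:Foll} for a control $v_N$ with $L_\tau(v_N,\vec\xi^N)\le V_N^+(\tau,\vec x^N)+o(1)$. Then every subsequence has a further subsequence along which $v_N\to v$ in $L^2$ and the empirical measures of the trajectories converge weakly on $C^1([\tau,T];\R^d)$ to the law of $X$, where $(v,X)$ is a mean-field equilibrium.
\end{corollary}

The proof also gives a statement about the finite game itself.

\begin{corollary}[Fixed Number of Followers]\label{Cor:N}
Under (A1)--(A3), for each $N\ge1$ we have $V_N^-=V_N^+$ on $(0,T)\times Q^N$ outside countably many Lipschitz hypersurfaces, and hence almost everywhere.
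\end{corollary}

\subsection{Proof of Theorem~\ref{Th:Main}}

There are six steps. The first reduces the theorem to a statement about the mean-field game. The next two establish a cone inequality, and the last three draw its consequences.

\emph{Step 1.} Define $V_\delta^\pm$ like $V^\pm$, with $\delta$-optimal responses in place of best responses. For $v=0$, Lemma~\ref{Lem:1} bounds the leader's cost at all $1$-optimal responses, finite or mean-field, by a constant $C_0$. Since $L_\tau\ge\frac\beta2\|v\|_2^2$, we may restrict to $\|v\|_2\le R$, where $\frac\beta2R^2=C_0+1$. This changes none of the values with $\delta\le1$, and they all lie in $[0,C_0]$.

The moments of $1$-optimal responses are uniformly bounded. By (A3), for such responses:
\begin{equation}\label{Eq:LipL}
|L_\tau(v,X)-L_\tau(v,Y)|\le C_1\|m_X-m_Y\|_2.
\end{equation}
Lemma~\ref{Lem:4}(b) now gives, whenever $\Delta\le\delta\le1$:
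\begin{equation}\label{Eq:Sandwich}
V_\delta^-(z)-C_1\delta\le V_N^-(\tau,\vec x)\le V_N^+(\tau,\vec x)\le V_\delta^+(z)+C_1\delta.
\end{equation}
The monotone limits $V_{0+}^\pm=\lim_{\delta\downarrow0}V_\delta^\pm$ satisfy $V_{0+}^-\le V^-\le V^+\le V_{0+}^+$. We define:
$$\Sigma=\{z\in\mathcal D:V_{0+}^-(z)<V_{0+}^+(z)\}.$$
Outside $\Sigma$, \eqref{Eq:Limit} follows from~\eqref{Eq:Sandwich}, because $\Delta\to0$. For the last claim of (i), take a control that is nearly optimal for $V_\delta^+$ with $\delta$ small, and use Lemma~\ref{Lem:4}(b) again. It remains to bound the size of $\Sigma$ and to prove (ii).

\emph{Step 2.} We translate a perturbation of the density into a motion of the followers. Let $j\in C_c^\infty(\operatorname{int}Q;\R^d)$, $g,g'\in\mathcal G_M$, $0<s\le\theta$ and $\|g'-g+s\Div j\|_\infty\le\theta s$. We claim that if $\theta$ is small in terms of $M$ and $j$, then there is a coupling of $X_0\sim g$ and $Y_0\sim g'$ with:
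\begin{equation}\label{Eq:Couple}
\big\|Y_0-X_0-s\,j(X_0)/g(X_0)\big\|\le C_{M,j}\,\theta s.
\end{equation}
For $0\le t\le s$ we have $g_t:=g-t\Div j\ge1/(2M)$. These densities solve the continuity equation with the $C^1$ velocity $j/g_t$, which has compact support in the interior of $Q$. Its flow therefore carries $g$ to $g_s$, and it equals $x+sj(x)/g(x)+O(s^2)$ at time $s$.

Next, the linear interpolation from $g_s$ to $g'$ solves the continuity equation with flux $\nabla u$, where $u$ solves the Neumann problem $-\Div\nabla u=g'-g_s$. The squared Wasserstein distance is at most the kinetic energy of any such curve~\cite[Theorem~8.3.1]{AGS}. With Poincar\'e's inequality we get:
$$W_2(g_s,g')^2\le2M\int_Q|\nabla u|^2\dd x\le CM(\theta s)^2.$$
Composing the two couplings gives~\eqref{Eq:Couple}.

\emph{Step 3.} Fix $M,\eps>0$. We construct $\theta\in(0,1)$ and $h_1,\dots,h_n\in\mathcal Z$ with time component $1$. They define the open truncated cones:
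$$\mathcal C_i(\delta)=\big\{(s,q)\in\mathcal Z:\ \delta/\theta<s<\theta,\ \|(s,q)-sh_i\|_{\mathcal Z}<\theta s\big\}.$$
We claim that for every $z\in\mathcal D_M$ and $0<\delta\le\theta^2$ there is an index $i=i(z,\delta)$ such that:
\begin{equation}\label{Eq:Cone}
V_\delta^+(z')\le V_\delta^-(z)+\eps\qquad\text{for all }z'\in\mathcal D_M\cap(z+\mathcal C_i(\delta)).
\end{equation}

Choose $\kappa$ so small that the conclusion of Lemma~\ref{Lem:2} and~\eqref{Eq:LipL} imply $|L_\sigma(v,X)-L_\sigma(v,Y)|\le\eps/2$. Apply Lemma~\ref{Lem:3} with $\eta=\kappa/2$, and put $h_i=(1,-\Div j_i)$. The number $\theta\le\min(\kappa^2,\delta_0)$ is chosen last.

Let $z=(\tau,g)$. Pick $v$ and a $\delta$-optimal response $X$ with $L_\tau(v,X)\le V_\delta^-(z)+\eps/2$, and pick $i$ as in~\eqref{Eq:ZeroVar}. Let $z'=(\sigma,g')$ be as in~\eqref{Eq:Cone}, with $\sigma=\tau+s$. Let $Y$ be \emph{any} $\delta$-optimal response from $z'$ to the restriction of $v$ to $[\sigma,T]$. We couple $Y(\sigma)$ with $X_0$ as in~\eqref{Eq:Couple}.

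On $[\tau,\sigma]$ we have $\|B(X)-B(X_0)\|\le C\sqrt s$. Together with~\eqref{Eq:Short}, $s<\theta$ and $\delta<\theta s$, this gives:
$$\big\|X(\sigma)-X_0-s\big(B(X_0)-\psi(\tau)/\gamma\big)\big\|\le C\sqrt\theta\,s.$$
By~\eqref{Eq:ZeroVar} and~\eqref{Eq:Couple} we obtain, for $\theta$ small in terms of $\kappa$, $M$ and $j_1,\dots,j_n$:
$$\|X(\sigma)-Y(\sigma)\|\le\Big(C\sqrt\theta+\frac\kappa2+\theta\max_iC_{M,j_i}\Big)s\le\kappa s.$$
So Lemma~\ref{Lem:2} applies. Since the leader's running cost is nonnegative:
$$L_\sigma(v,Y)\le L_\sigma(v,X)+\frac\eps2\le L_\tau(v,X)+\frac\eps2\le V_\delta^-(z)+\eps.$$
Taking the supremum over $Y$ proves~\eqref{Eq:Cone}.

For each $z$, some index $i$ occurs along a sequence $\delta\downarrow0$. Passing to the limit shows that~\eqref{Eq:Cone} also holds for $\delta=0+$, with the cone $\mathcal C_i(0+):=\mathcal C_i(0)$.

\emph{Step 4.} For $\delta\in(0,\theta^2]$ or $\delta=0+$ define:
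\begin{align*}
S_\delta&=\{z\in\mathcal D_M:V_\delta^+(z)-V_\delta^-(z)>2\eps\},\\
S_\delta^{i,l}&=\{z\in S_\delta:\ i(z,\delta)=i,\ l\eps\le V_\delta^-(z)<(l+1)\eps\},\qquad l=0,1,\dots
\end{align*}
At most $n(1+C_0/\eps)$ of these pieces are nonempty. Each piece satisfies:
\begin{equation}\label{Eq:Avoid}
z'-z\notin\mathcal C_i(\delta)\qquad\text{for all }z,z'\in S_\delta^{i,l}.
\end{equation}
Otherwise~\eqref{Eq:Cone} would give $V_\delta^+(z')\le V_\delta^-(z)+\eps<V_\delta^-(z')+2\eps$. Since the cone is open, \eqref{Eq:Avoid} extends to the closure of $S_\delta^{i,l}$.

Split $S_{0+}^{i,l}$ into finitely many parts on each of which $\tau$ varies by less than $\theta$. Write the points of one part as $z=y+\tau h_i$, with $y$ in the hyperplane $\mathcal Y$ of vectors with zero time component. Then~\eqref{Eq:Avoid} says that $\theta|\tau-\tau'|\le\|y-y'\|_{\mathcal Z}$. So $\tau$ is a Lipschitz function of $y$ on this part, and it extends to a Lipschitz function on $\mathcal Y$. This is the usual covering argument for sets with a cone condition~\cite{Za}. The set $\Sigma$ is the union of the sets $S_{0+}$ over $M\in\mathbb N$ and $1/\eps\in\mathbb N$. This proves (i).

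\emph{Step 5.} Let $\pi$ be admissible. In this step and the next, constants may depend on $\pi$, $M$ and $\eps$. We show that:
\begin{equation}\label{Eq:Tube}
\pi(\overline{S_\delta})\le C\delta\qquad\text{for }0<\delta\le\theta^2.
\end{equation}
For each $i$, choose a direction $h$ as in the definition of admissibility, scaled to have time component $1$, with $\|h-h_i\|_{\mathcal Z}<\theta$. Let $S$ be the closure of $S_\delta^{i,l}$ and put $r=2\delta/\theta$. By~\eqref{Eq:Avoid}, the sets $S+krh$ with integers $0\le k<\theta/r$ are disjoint. Hence $\pi(S+krh)\le r/\theta$ for one such $k$. With $E=\bigcup_{0\le k'<k}(S+k'rh)$ we get:
$$\pi(S)-\pi(S+krh)=\pi(E)-\pi(E+rh)\le C_hr.$$
Summing over $i$ and $l$ gives~\eqref{Eq:Tube}. Since $S_{0+}\subset S_\delta$ for all $\delta$, it follows that $\Sigma$ is $\pi$-null.

\emph{Step 6.} Put $r_k=2^kN^{-1/2}$, and let $K$ be the largest $k$ with $r_k\le\min(\theta^2,\eps/C_1)$. We may assume that $N$ is so large that $K\ge0$. If $z\in\mathcal D_M\setminus S_{r_k}$ with $k\le K$, and if $\Delta\le r_k$, then~\eqref{Eq:Sandwich} gives $|V_N^\pm-V^-(z)|\le3\eps$. By Lemma~\ref{Lem:4}, $\Prob_g(\Delta>r_k)\le C4^{-k}$. The probability of an error larger than $3\eps$ at $z\in\mathcal D_M$ is therefore at most:
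$$\mathbf 1_{S_{r_0}}(z)+C\sum_{k=0}^{K-1}4^{-k}\,\mathbf 1_{S_{r_{k+1}}}(z)+C4^{-K}.$$
By~\eqref{Eq:Tube} and $4^{-K}\le C/N$, the integral of this bound is at most $CN^{-1/2}$. Since $\eps$ was arbitrary, (ii) is proved.\qed

\subsection{Proof of the Corollaries}

For Corollary~\ref{Cor:Eq}, represent responses by measures $\lambda$ on the compact set $Q\times\Gamma$ of Section~\ref{Sec:2.4}. Since $f$ is affine in $v$, the cost $F_\tau(v,\lambda)$ is jointly continuous along weakly convergent sequences of $v$ and $\lambda$. For large $N$ we have $\|v_N\|_2\le R$. Along a subsequence, $v_N\rightharpoonup v\in L^2(\tau,T;A)$ and the empirical measures $\lambda_N$ converge to some $\lambda$ with first marginal $g$.

Let $\lambda'$ be a best response to $v$. Lemma~\ref{Lem:4}(a) gives $F_\tau(v_N,\lambda_N)\le F_\tau(v_N,\lambda')+o(1)$, so $\lambda$ is a best response to $v$ as well. The moments converge uniformly. By convexity, both terms of $L_\tau$ are lower semicontinuous along the sequence. With~\eqref{Eq:Limit} we obtain:
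$$V^-\le L_\tau(v,\lambda)\le\lim_{N\to\infty}L_\tau(v_N,\lambda_N)=V^-.$$
Hence $(v,\lambda)$ is an equilibrium and both terms converge. In particular $\|v_N\|_2\to\|v\|_2$, so $v_N\to v$ strongly. The same compactness argument, applied to a minimizing sequence for $V^-$, gives existence for every datum.

For Corollary~\ref{Cor:N}, repeat Steps 3 and 4 on the space $\{1,\dots,N\}$, with $\mathcal Z=\R\times\R^{Nd}$. The initial velocities $B(X_0)-\psi(\tau)/\gamma$ lie in a bounded subset of $\R^{Nd}$. A finite $\kappa/2$-net $b_1,\dots,b_n$ of this set, with $h_i=(1,b_i)$, replaces Lemma~\ref{Lem:3} and Step~2.\qed

\section{Examples}\label{Sec:4}

All examples belong to the model of~\cite{HST}, with $d=1$, $P\equiv1$, $\tilde m(\xi)=\xi$ and $\beta=\gamma=1$. They satisfy (A1)--(A3) and the assumptions of Corollary~\ref{Cor:Eq}.

\begin{theorem}\label{Th:Sharp}
Each of the following occurs for some game of this kind.
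\begin{itemize}
\item[(a)] For every $\tau\in(0,1)$, the densities at which~\eqref{Eq:Limit} fails for some approximating sequence meet every continuous path between two nonempty open sets of densities. Moreover, for every Gaussian $\pi$ with full support there are $M$ and $c>0$ such that the left side of~\eqref{Eq:Rate} with $\eps=1$ is at least $cN^{-1/2}$.
\item[(b)] On a nonempty open set of data, the control of every mean-field equilibrium has the following property. With $\Prob_g$-probability bounded away from zero as $N\to\infty$, it costs the leader at least $V^-+1$ against every solution of~\eqref{Eq:Foll}.
\item[(c)] For one initial time, $V^-,V_N^-\le2$ and $V^+,V_N^+\ge6$ for all $g$, $N$ and $\vec x$.
\end{itemize}
\end{theorem}

By (a), the codimension and the exponent in Theorem~\ref{Th:Main} are optimal. By (b), the nearly optimal control in Theorem~\ref{Th:Main}(i) cannot be replaced by the optimal one, even generically. By (c), the initial time must be counted among the data.

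\subsection{Setup}

We shift time so that the game is played on $[0,H]$ with $H=T-\tau$. For a response put $m=\E X$, $m_0=m(0)$, $y=X-m$ and $u=w-\E w$. Then:
\begin{equation}\label{Eq:Ex}
\dot m=\E w,\qquad\dot y=-y+u,\qquad-\dot\psi=-(\psi-\E\psi)+\partial_\xi f(X,v).
\end{equation}
For (a) and (b) let $Q=[-4,4]$, $T=10^4+1$, $\tau<1$, $A\subset[0,1]$ and:
$$f(\xi,v)=1-\sqrt{1+\xi^2}-v\xi,\qquad J^L(v,m)=\chi(m).$$
Here $\chi:\R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,-73]$ and to $0$ on $[-72,\infty)$. The followers want to move away from the origin together, and the leader wants them to go right.

\paragraph{Two Types of Responses.}
Let $X$ be $1$-optimal, and put $I(m)=\int_0^H[\frac12\dot m^2-vm-|m|]\dd t$. We have $|m|\le\E\sqrt{1+X^2}\le1+|m|+\|y\|$ and $\int\|y\|\dd t\le4+\int\|u\|\dd t$. Comparing with responses that have $u=0$ gives:
\begin{equation}\label{Eq:I}
I(m)-\inf I+\frac12\int_0^H(\|u\|-1)^2\dd t\le\frac32H+5\le2H,
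\end{equation}
where the infimum is over paths starting at $m_0$. Put $a=|m|$ and $r(t)=\int_t^H(1+v)\dd t'$, so that $H-t\le r\le2H$. We integrate by parts in $I$ and compare with the path of velocity $r$. This yields:
\begin{equation}\label{Eq:a}
\frac12\int_0^H(\dot a-r)^2\dd t+\int_0^Hv\,(a-m)\dd t\le2H+r(0)(|m_0|-m_0)\le18H.
\end{equation}
Hence $a(t)\ge Ht/2-6\sqrt{Ht}$, which is at least $Ht/4$ for $t\ge1$. So $m$ has a constant sign on $[1,H]$, and we call the response \emph{positive} or \emph{negative} accordingly.

A negative response has $\int\chi(m)\dd t\ge H-1$. A positive one has $\int\chi(m)\dd t=0$. Indeed, if $m(t)<0$, then $m$ has a later zero $t_1$. It satisfies $Ht_1\le144$, and so $a(t)\le\int_t^{t_1}|\dot a-r|\dd t'\le6\sqrt{Ht_1}\le72$.

If $v\equiv1$, all $1$-optimal responses are positive, since otherwise $\int(a-m)\dd t\ge H(H^2-1)/4>18H$. The same holds if $v\equiv0$ and $m_0>2$. In that case the middle term of~\eqref{Eq:a} equals $2H$, while a zero of $m$ at $t_1$ would make the left side at least $(m_0+Ht_1/2)^2/(2t_1)\ge m_0H$. By symmetry, all $1$-optimal responses are negative if $v\equiv0$ and $m_0<-2$.

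\paragraph{Costates.}
By~\eqref{Eq:I} we have $\|u\|_2\le3\sqrt H$, and hence $\|y(t)\|\le3\sqrt H$. So $|y(t)|<H/8$ with probability at least $0.94$. For $t\ge1$, the mean of $X/\sqrt{1+X^2}$ is thus at least $1/2$ for a positive response and at most $-1/2$ for a negative one. By~\eqref{Eq:Ex}:
$$|\psi-\E\psi|\le2,\qquad\E\psi(0)=-\int_0^H\Big[\E\frac X{\sqrt{1+X^2}}+v\Big]\dd t.$$
Consider a negative and a positive $1$-optimal response to the same $v$, possibly from different densities. Their costates $\psi$ and $\varphi$ then satisfy:
\begin{equation}\label{Eq:Gap}
\psi(0)-\varphi(0)\ge2\quad\text{almost surely.}
\end{equation}

\paragraph{Change of Measure.}
We use Le Cam's two-point method~\cite{Ts}. If $g\ge1/M$ and $\|g'-g\|_\infty\le bN^{-1/2}$, then by the Cauchy--Schwarz inequality every event $E$ satisfies:
\begin{equation}\label{Eq:LeCam}
\Prob_{g'}(E)^2\le\Big(1+\int\frac{(g'-g)^2}g\dd x\Big)^N\Prob_g(E)\le e^{8Mb^2}\,\Prob_g(E).
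\end{equation}

\subsection{Proof of Theorem~\ref{Th:Sharp}}

\emph{a)} Let $A=\{0\}$. Then $V^-$ takes values in $\{0\}\cup[H-1,H]$. It vanishes where $m_0>2$ and is at least $H-1$ where $m_0<-2$. Consider a continuous path of densities between these two open sets. If~\eqref{Eq:Limit} held at each of its points for all approximating sequences, a diagonal argument would make $V^-$ continuous along it. This is impossible.

Now let $\pi$ be Gaussian with full support, and put $e_N(z)=\Prob_g(|V_N^--V^-(z)|>1)$. The Cameron--Martin space is a dense subspace, so its intersection with $\mathcal Y$ is dense in $\mathcal Y$. We can thus choose $h$ in this intersection, a ball $O$ and a number $M$ such that $m_0<-2$ on $O$, $m_0>2$ on $O+h$, and $O+[0,1]h\subset\mathcal D_M\cap\{\tau<1\}$.

Let $n=\lceil\sqrt N\rceil$. For $z\in O$, the value $V^-$ drops from at least $H-1$ to $0$ between two consecutive points $z+kh/n$. Applying~\eqref{Eq:LeCam} to these two points and the event $\{V_N^-\le1\}$ gives:
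$$\sum_{k=0}^ne_N(z+kh/n)\ge c>0,$$
with $c$ independent of $z$ and $N$. Choose $O'\subset O$ of positive measure on which $\hat h$ is bounded. There the $\pi$-densities of $\pi(\cdot+sh)$, $0\le s\le1$, are uniformly bounded away from zero. Integrating over $O'$ yields $c\,\pi(O')\le C(n+1)\int_{\mathcal D_M}e_N\dd\pi$, which is the claim.

\emph{b)} Let $A=[0,1]$ and $m_0<-2$, and let $v$ be the control of an equilibrium. The control $1$ costs the leader $H/2<H-1$. So the equilibrium response is positive, $v\ne0$ and $V^-=\frac12\|v\|_2^2$. For $0<c<1$, the cheaper control $cv$ can only have negative best responses. Letting $c\uparrow1$, the compactness argument of Corollary~\ref{Cor:Eq} shows that $v$ also has a negative best response $X$. The equilibrium thus sits on a tie.

Take $j\ge0$ in $C_c^\infty(-4,4)$ with $\int j\dd x=1$, and put $g_s=g+sj'$. For small $s>0$, the flow of Step~2 gives $Y_0\sim g_s$ with $Y_0\le X_0$, $\E(X_0-Y_0)=s$ and $\|X_0-Y_0\|\le Cs$. Suppose that $Y$ is a positive $s$-optimal response to $v$ starting from $Y_0$, with costate $\varphi$. Two applications of~\eqref{Eq:Exp} give:
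\begin{align*}
F_\tau(v,X)&\le F_\tau(v,Y)+\langle\varphi(0),X_0-Y_0\rangle+Cs^2,\\
F_\tau(v,Y)&\le F_\tau(v,X)-\langle\psi(0),X_0-Y_0\rangle+Cs^2+s.
\end{align*}
Adding them and using~\eqref{Eq:Gap} yields $2s\le s+Cs^2$. For small $s$, all $s$-optimal responses from $g_s$ are therefore negative.

Take $s=bN^{-1/2}$ with $b$ so large that $\Prob_{g_s}(\Delta\le s)\ge1/2$ in Lemma~\ref{Lem:4}, applied to $g_s$. On this event and for large $N$, every solution of~\eqref{Eq:Foll} costs the leader at least $V^-+H-1-C_1s\ge V^-+1$. By~\eqref{Eq:LeCam}, the $\Prob_g$-probability of the event is bounded away from zero.

\emph{c)} Let $Q=A=[-1,1]$, $T=2$, $H=\pi/2$, $J^L=\frac12m^2$ and $f=-\frac12\xi^2+v\xi+W(\xi)$. Here $W$ is smooth and even, with $W=0$ on $[-16,16]$, $0\le W''\le1$, and $W''=1$ for $|\xi|\ge17$. For $|\xi|\le16$ this is the cost $-\frac12(\xi-v)^2$ of the experiments in~\cite{HST}, up to a function of $v$. The following argument applies to the finite and to the mean-field game alike. By~\eqref{Eq:Ex}, the followers' cost is:
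$$\int_0^H\Big[\frac{\dot m^2-m^2}2+vm\Big]\dd t+\frac12\Big(\|\dot y\|_2^2+\|y(H)\|^2-\|y(0)\|^2\Big)+\int_0^H\E W(X)\dd t.$$

For $v\equiv m_0$, the first term is minimized by $m\equiv m_0$, by Wirtinger's inequality. The second is minimized by $y=(1-\frac t{1+H})y(0)$, and the third then vanishes. This best response costs the leader $Hm_0^2\le2$.

Now let $v$ be arbitrary. We claim that some best response satisfies $\operatorname{ess\,sup}\max_t|X|\ge16$. If a best response $X$ does not, then the cost of $X+c\sin t$ is affine in $c$ until this level is reached. It is minimal at $c=0$, hence constant, which proves the claim.

For a best response, \eqref{Eq:Ex} with $w=-\psi$ gives $\ddot y=W'(X)-\E W'(X)$ and $\dot y(H)=-y(H)$. The difference $e$ of two sample paths thus satisfies $e\ddot e\ge0$ and $e\dot e(H)\le0$. So $e^2$ is convex and nonincreasing, and $|y|\le2$. The response in the claim therefore has $\max_t|m|\ge14$. Since $|\partial_\xi f|\le18$, we also have $|\dot m|=|\E\psi|\le30$. Hence $|m|\ge8$ on an interval of length $1/5$, and the leader pays at least $6$.\qed

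\section{Outlook}

For cooperating deterministic followers, the mean-field Stackelberg game describes the finite games for all data outside a set of codimension one, with no convexity of the followers' problem. The examples show that a control computed from the limit game should be made robust against nearly optimal responses before it is applied to finitely many followers.

The constant in~\eqref{Eq:Rate} comes from a compactness argument. We therefore obtain the sharp rate for the probability of an error of fixed size, but no rate for the error itself. Such a rate remains open, as do the cases of competing followers and of noisy dynamics. With several leaders, the exceptional set of each leader depends on the controls of the others, so a new argument would be needed there.

\end{document}
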